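# Two-sided Bounds on Robust One-way Trading with Fixed Costs for Arbitrary Sets of Price Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

A trader must sell one divisible unit within $T$ periods and pays a fixed cost $c$ per transaction. For prices in a constant range, Wang, Lan, Cui and Zhou (2023) proved that the minimax regret $D^{FC}$ of deterministic policies is at most the value $D^{PO}$ of a problem with prepaid trading opportunities. We add a converse to this bound and remove the assumption of a constant range. For every set of price paths whose minimax regret $D^0$ without costs is finite, we prove
$$D^0\le D^{FC}\le D^{PO}\le \min\Big\{eD^0,\ \big(\sqrt[3]{D^0}+\sqrt[3]{c}\big)^3,\ D^0+(T-1)c\Big\}.$$
The factor $e$ is best possible over all sets and horizons. Among sets with $D^0=d$, the largest value of $D^{FC}-d$ has order $\min\{d,(d^2c)^{1/3},Tc\}$ for all $T\ge2$ and $c,d>0$. The upper bound comes from an explicit online rule that converts a policy with a known regret bound into one with at most $N$ transactions. For a constant range we also prove $0.9D^{PO}\le D^{FC}\le D^{PO}$ for every horizon and cost.

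**Keywords:** Robust optimization; One-way trading; Fixed cost; Minimax regret; Online rounding

## 1. Introduction

In one-way trading, a given stock of goods has to be sold before a deadline at prices that are revealed one at a time. Spreading the sales over many periods protects the trader both from selling too early and from waiting too long. A fixed cost makes this protection expensive, since it is charged on every sale, however small. The trader therefore needs to know how much protection a few transactions can provide.

Wang et al. (2023) study this question through the competitive difference (CD), which is the worst-case regret against an offline trader. They assume that every price can take any value in a known range. Their main result, Theorem 5, bounds the minimal CD with fixed costs, $D^{FC}$, by the minimal CD with prepaid opportunities, $D^{PO}$.

That result leaves two matters open. First, the evidence that the bound is nearly tight is numerical: a discretized lower bound exceeds $0.93D^{PO}$ on the instances tested. Second, the formula for $D^{PO}$ and the lower bound both depend on the constant range. Wang et al. propose ranges that depend on the previous price, such as daily price limits, as a direction for further work.

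This paper addresses both. We allow the trader's information to be any set of price paths for which the minimal CD without costs, $D^0$, is finite. Our main result, Theorem 2, bounds $D^{PO}$ in terms of $D^0$. It implies the two-sided estimate
$$\sqrt[3]{D^{PO}}-\sqrt[3]{c}\ \le\ \sqrt[3]{D^{FC}}\ \le\ \sqrt[3]{D^{PO}},\tag{1}$$
which involves neither the horizon nor any bound on prices. A single family of polytopes shows that the resulting bound on $D^{FC}-D^0$ has the optimal worst-case order for every horizon and cost.

A second contribution concerns the original model with a constant range. There we prove that $D^{FC}\ge0.9D^{PO}$ for all $T$ and $c$ (Theorem 3). The constant is somewhat below the value observed numerically, but it covers every instance.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 gives three preliminary lemmas, Section 5 presents the bounds, and Section 6 concludes. The proofs are in the appendices.

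## 2. Literature Review

El-Yaniv et al. (2001) solve one-way trading with bounded prices under the competitive ratio. Their threat-based policy guards against a permanent fall to the lowest price. They also show that divisible trading can be viewed as randomized search. Wang et al. (2016) solve the problem under the CD criterion. The threat argument and the rising worst-case price paths of these papers underlie our Lemma 4.

The closest works are Wang and Lan (2022) and Wang et al. (2023). The former solves the CD problem with at most $N$ transactions and proposes heuristics for fixed costs. The latter gives the bounds described above and solves the two-period problem with fixed costs. Under the competitive ratio, Lorenz et al. (2009) study the sale of $k$ indivisible units, and Lechowicz et al. (2023) study switching costs. All of these assume a constant price range. Chen et al. (2001) and Schroeder et al. (2019) allow the range to depend on the previous price, again under the competitive ratio. We know of no earlier bound on the effect of fixed costs that holds for arbitrary sets of paths and is independent of the horizon.

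Several of our tools are classical. The upper bound is a potential function argument in the manner of Sleator and Tarjan (1985). Its weights solve a semi-discrete Burgers equation, which we linearize by the substitution of Hopf (1950) and Cole (1951). The lower bound uses a quadratic telescoping identity familiar from online gradient descent (Zinkevich (2003)) and the harmonic cutoff of the secretary problem (Gilbert and Mosteller (1966)).

## 3. Problem Description and The Model

### 3.1. Problem Description

One divisible unit is sold over $T\ge2$ periods. The trader knows a nonempty set $U\subseteq\mathbb R^T$ that contains the price path $\mathbf p=(p_1,\dots,p_T)$. A policy chooses volumes $k_t=k_t(p_1,\dots,p_t)\ge0$ with $\sum_t k_t=1$ on every path in $U$. As in Wang et al. (2023), all policies are deterministic, and each period with $k_t>0$ costs $c\ge0$.

Adding a constant to all prices leaves regret unchanged, so the negative prices in our examples are only a convenience. Scaling prices and $c$ together scales regret. The model of Wang et al. (2023) is therefore the case $U=[0,1]^T$, which we call the *range model*.

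### 3.2. The Model

Write $\bar p_t=\max_{s\le t}p_s$ and $K_t=\sum_{s\le t}k_s$, and let $J_t$ count the transactions through period $t$. The offline trader sells once, at the highest price. Hence the minimal CD with fixed costs is
$$D^{FC}=\inf_{\text{policies}}\ \sup_{\mathbf p\in U}\Big[\bar p_T-\sum_{t=1}^Tp_tk_t+(J_T-1)c\Big].\tag{2}$$

We call $\bar p_T-\sum_t p_tk_t$ the *gross regret*. Let $D^0$ be its minimax value, which we assume to be finite. Let $D^{LO}(N)$ be its minimax value among policies with at most $N$ transactions on every path. The problem with prepaid opportunities has value
$$D^{PO}=\min_{N\ge1}\big\{D^{LO}(N)+(N-1)c\big\}.\tag{3}$$
Allowing $N>T$ does not change this minimum. Since $1\le J_T\le N$ for a policy with $N$ opportunities,
$$D^0\le D^{FC}\le D^{PO}\le D^{LO}(N)+(N-1)c\qquad(N\ge1).\tag{4}$$
In the range model, the middle inequality is the upper bound of Wang et al. (2023).

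## 4. Preliminary Analysis

In the range model the adversary needs only paths that rise and then collapse. This reduction fails for a general set $U$, where a good policy may have to sell below the running maximum. We will instead follow a reference policy that ignores costs, and sell in $N$ equal lots. The timing of these lots is governed by the following weights.

Fix $N\ge1$. For $0<\lambda<1$ define
$$F_{N+1}(\lambda)=\lambda^{-N-1},\qquad F_N(\lambda)=\lambda^{-N},\qquad F_j(\lambda)=N\int_\lambda^1F_{j+1}(s)\,ds\quad(0\le j<N),$$
and put $u_j=F_{j+1}/F_j$ for $0\le j\le N$.

**Lemma 1.** *The functions $u_j$ have the following properties.*

*(i) For $j<N$, $u_j'=Nu_j(u_j-u_{j+1})$, and $u_j(\lambda)\to\infty$ as $\lambda\to1$.*

*(ii) For $0\le j\le N$, $\lambda u_j(\lambda)\ge j/N$.*

*(iii) The function $u_0$ attains its minimum at some $\lambda^*\in(0,1)$. The minimum is*
$$\alpha_N=\min_{0<\lambda<1}\frac{(1-\lambda)^{N-1}}{N\lambda\int_\lambda^1(1-s)^{N-1}s^{-1}\,ds}.$$
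*Moreover, $\alpha_1=e$ and $\alpha_N\le\big(1+1/\sqrt{N+1}\big)^2$.*

Define $w_0(\lambda)=u_0(\max\{\lambda,\lambda^*\})$ on $[0,1)$, $w_j=u_j$ on $(0,1)$ for $0<j<N$, and $w_N(\lambda)=1/\lambda$ on $(0,1]$. At the remaining endpoints of $[0,1]$ set $w_j=+\infty$.

Here $j$ will be the number of lots sold and $\lambda$ the volume sold by the reference policy. The next lemma lets the trader answer any sale of the reference policy without increasing a potential.

**Lemma 2.** *Let $0\le\lambda\le\lambda'\le1$ and $y\ge0$. Let $S$ be a positive affine function on $[\lambda,\lambda']$ with slope $-y$, and put $\psi_j(s)=jy/N+S(s)w_j(s)$. If $\psi_j(\lambda)<\infty$, then $\psi_{j'}(\lambda')\le\psi_j(\lambda)$ for some $j'\in\{j,\dots,N\}$.*

For the lower bound we use paths on which no price exceeds the average price by more than $d>0$:
$$U^*=\Big\{\mathbf p\in[-2Td,2Td]^T:\ \bar p_T-\frac1T\sum_{t=1}^Tp_t\le d\Big\}.\tag{5}$$
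Selling $1/T$ in each period has gross regret at most $d$ on this polytope. We measure a policy's deviation from that schedule by
$$A_t=K_t-\frac tT,\qquad Y_t=-\sum_{s\le t}p_s\Big(k_s-\frac1T\Big).$$

**Lemma 3.** *Let $d=1$ and $1\le t\le T/2$. Any prices $p_1,\dots,p_t\in[-\frac12,\frac12]$ can be extended to a path in $U^*$. For every policy, some such extension gives gross regret at least $1+Y_t+|A_t|/2$.*

## 5. The Upper and Lower Bounds

Throughout this section, let
$$g(T,c,d)=\min\{d,\ (d^2c)^{1/3},\ Tc\}.$$

### 5.1. Lower bound

On $U^*$ the adversary can raise the price after a large sale and lower it while the trader waits. Small transactions then accumulate fixed costs, while large ones lose revenue.

**Theorem 1.** *Let $U=U^*$, with $T\ge2$ and $d>0$. Then $D^0=d$, and the following hold.*

*(i) $D^{FC}\ge d+g(T,c,d)/21$ for every $c>0$.*

*(ii) $D^{LO}(N)\ge d\big(1+1/(256\sqrt N)\big)$ for $1\le N\le T/64$.*

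*(iii) If $c\ge ed$, then $\liminf_{T\to\infty}D^{FC}\ge ed$.*

### 5.2. Upper bound

Take a reference policy whose gross regret is less than $d$ on every path in $U$. The trader simulates it without executing its trades. Denote its volumes by $v_t$, and put
$$\lambda_t=\sum_{s\le t}v_s,\qquad S_t=d-\sum_{s\le t}v_s(\bar p_t-p_s).$$
Thus $S_t$ is the part of its regret allowance that the reference policy has not yet used. Starting from $j_0=0$, the trader chooses
$$j_t\in\operatorname*{arg\,min}_{j_{t-1}\le j\le N}\Big\{\frac jN(\bar p_t-p_t)+S_t\,w_j(\lambda_t)\Big\},\qquad k_t=\frac{j_t-j_{t-1}}N,\tag{6}$$
taking the smallest minimizer in case of a tie.

**Theorem 2.** (Bounds on $D^{FC}$) *Let $T\ge2$, and let $U\subseteq\mathbb R^T$ be any nonempty set with $D^0<\infty$.*

*(i) Policy (6) sells all the goods in at most $N$ transactions and has gross regret at most $\alpha_Nd$. Consequently,*
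$$D^{LO}(1)\le eD^0,\qquad D^{LO}(N)\le\alpha_ND^0\le\Big(1+\frac1{\sqrt{N+1}}\Big)^2D^0.$$

*(ii) For every $c\ge0$,*
$$D^0\le D^{FC}\le D^{PO}\le\min\Big\{eD^0,\ \big(\sqrt[3]{D^0}+\sqrt[3]c\big)^3,\ D^0+(T-1)c\Big\}.$$
*In particular, (1) holds.*

By Theorem 1, neither the factor $e$ nor the order $1/\sqrt N$ can be improved uniformly over sets and horizons. The two theorems also determine the worst-case order of the loss caused by fixed costs. They show further that the gap between $D^{PO}$ and $D^{FC}$ can have the order $c^{1/3}$ that (1) allows.

**Corollary 1.** *(i) For all $T\ge2$ and $c,d>0$,*
$$\frac{g(T,c,d)}{21}\le\sup_{U:\,D^0=d}(D^{FC}-d)\le\sup_{U:\,D^0=d}(D^{PO}-d)\le4g(T,c,d).$$

*(ii) There is an absolute constant $\kappa\in(0,1)$ with the following property. If $0<c\le\kappa d$ and $T\ge(d/c)^{2/3}$, then some set $U$ has $d\le D^0\le2d$ and $D^{PO}-D^{FC}\ge\kappa(d^2c)^{1/3}$.*

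Theorem 2 applies directly to the daily price limits raised by Wang et al. (2023). For a given cost, the prepaid heuristic is asymptotically optimal in ratio as the horizon grows.

**Corollary 2.** *Let $P>0$ and $0<\delta<1$. Let $U$ consist of all paths with $p_1=P$ and $(1-\delta)p_t\le p_{t+1}\le(1+\delta)p_t$. Then*
$$1\le\frac{D^{PO}}{D^{FC}}\le\Bigg(1+\sqrt[3]{\frac{2c}{\delta P(1+\delta)^{T-2}}}\Bigg)^3.$$

### 5.3. The range model

Now let $U=[0,1]^T$ and write $f_N=(N/(N+1))^N$. We use the following result of Wang and Lan, in the form stated as Lemma 9 in Wang et al. (2023):
$$D^{LO}(N)=f_N\quad(N\le T-1),\qquad D^{LO}(T)=(1-1/T)^T.\tag{7}$$
This determines $D^{PO}$. To compare it with $D^{FC}$, we give a lower bound in closed form. The adversary follows a geometric sequence of prices, but raises a price further whenever that is needed to force a transaction.

**Lemma 4.** *Let $3\le n\le\min\{T,12\}$, and let $r\in(0,1)$ satisfy $r^{n-1}<1/2$. Put $q_t=r^{n-t}$, $\Delta=(1-r)^2/r$, $c'=\min\{c,\Delta\}$, and*
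$$\gamma_1=\frac c{q_1},\qquad\gamma_t=\min\Big\{\frac c{q_t},\Delta+c'\Big\}\quad(2\le t\le n-2),\qquad\gamma_{n-1}=\min\Big\{\frac cr,\Delta\Big\}.$$
*Then, in the range model,*
$$D^{FC}\ge L_{n,r}(c):=q_1\min\Big\{1,\ \sum_{t=1}^{n-1}(1-r+\gamma_t)\Big\}.$$

The bound is concave and nondecreasing in $c$. As a result, ten choices of $(n,r)$ cover all horizons $T\ge3$ and all costs.

**Theorem 3.** *In the range model, for every $T\ge2$ and $c\ge0$,*
$$0.9\,D^{PO}\le D^{FC}\le D^{PO}.$$

## 6. Conclusions and Extensions

For any set of price paths with finite $D^0$, we have bounded the loss from prepaying for trading opportunities in terms of the fixed cost and $D^0$. The bound has the optimal worst-case order. It is attained by a rule that needs only a reference policy and a bound on that policy's regret. In the range model, the prepaid value is always within a factor $10/9$ of the optimum.

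Several questions remain. We have not optimized the constants in Corollary 1, and the sharp coefficient of $(d^2c)^{1/3}$ is not determined here. The experiments of Wang et al. (2023) suggest that the best constant in Theorem 3 is near $0.93$. Finally, Theorem 2 reduces the problem with fixed costs to the problem without them, which must still be solved or approximated for the set at hand.

## Appendix A. Proof of Lemma 1.

(i) We have $F_j'=-NF_{j+1}$ for $0\le j\le N$, so the quotient rule gives the differential equation. Each $F_j$ is positive and decreasing. For $j<N$ this gives $F_j(\lambda)\le N(1-\lambda)F_{j+1}(\lambda)$, and hence $u_j(\lambda)\ge1/(N(1-\lambda))$.

(ii) The cases $j=0$ and $j=N$ are immediate, and $\lambda^NF_N$ is constant. Suppose that $1\le j<N$ and that $\lambda^{j+1}F_{j+1}$ is nonincreasing. Then
$$F_j(\lambda)\le N\lambda^{j+1}F_{j+1}(\lambda)\int_\lambda^\infty s^{-j-1}ds=\frac{N\lambda}jF_{j+1}(\lambda),$$
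which is the claim for $j$. It also gives $(\lambda^jF_j)'=\lambda^{j-1}F_j\,(j-N\lambda u_j)\le0$, so the downward induction continues.

(iii) The function $(1-\lambda)^{N-1}/\lambda$ equals $1/\lambda$ plus a polynomial of degree less than $N-1$. Its derivative of order $N-1$ is therefore a nonzero multiple of $\lambda^{-N}$. Its derivatives of orders $0,\dots,N-2$ vanish at $1$. Both statements also hold for $F_1$, so the two functions are proportional. Hence $u_0=F_1/F_0$ is the displayed fraction.

This fraction tends to infinity at both endpoints, so it attains its minimum. For $N=1$ it equals $1/(\lambda\ln(1/\lambda))$, whose minimum is $e$.

The probability density $N(1-s)^{N-1}/(1-\lambda)^N$ on $[\lambda,1]$ has mean $\lambda+(1-\lambda)/(N+1)$. Jensen's inequality for $1/s$ yields
$$u_0(\lambda)\le\frac{\lambda+(1-\lambda)/(N+1)}{\lambda(1-\lambda)}=\frac1{1-\lambda}+\frac1{(N+1)\lambda}.$$
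The minimum of the right-hand side is $(1+1/\sqrt{N+1})^2$. ∎

## Appendix B. Proof of Lemma 2.

We use downward induction on $j$. The function $\psi_N(s)=y+S(s)/s$ is nonincreasing, which settles $j=N$.

Let $j<N$. The function $\psi_0$ is nonincreasing for $s\le\lambda^*$. So if $j=0$, we are done when $\lambda'\le\lambda^*$, and otherwise we may replace $\lambda$ by $\max\{\lambda,\lambda^*\}$. In all remaining cases $0<\lambda<1$, and Lemma 1(i) gives, on $I=[\lambda,\lambda']\cap(0,1)$,
$$\psi_j'=-yu_j+NSu_j(u_j-u_{j+1})=Nu_j\,(\psi_j-\psi_{j+1}).$$
Thus $\psi_j$ decreases as long as it stays below $\psi_{j+1}$.

If $\psi_{j+1}(s)\le\psi_j(s)$ for some $s\in I$, take the first such $s$. Then $\psi_{j+1}(s)\le\psi_j(s)\le\psi_j(\lambda)$, and the induction hypothesis applies on $[s,\lambda']$.

Otherwise $\psi_j$ decreases throughout $I$. This forces $\lambda'<1$, because $S$ is bounded away from zero and $u_j$ tends to infinity at $1$. We take $j'=j$. ∎

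## Appendix C. Proof of Lemma 3.

Put $\lambda=t/T\le1/2$ and $R=T^{-1}\sum_{s\le t}p_s$, so that $|R|\le\lambda/2$. Continue the path at one of the constant prices
$$z_+=\frac{1+R}\lambda\in\Big[\frac32,\,T+\frac12\Big],\qquad z_-=\frac{\bar p_t-R-1}{1-\lambda}\in\Big[-\frac72,\,-\frac12\Big].$$
The maximum price is $z_+$ in the first case and $\bar p_t$ in the second. In both cases it exceeds the average $R+(1-\lambda)z_\pm$ by exactly $1$, so both paths lie in $U^*$.

The average price minus the trader's revenue equals $Y_t+z_\pm A_t$. The gross regret is therefore $1+Y_t+z_\pm A_t$. Choose $z_+$ if $A_t\ge0$ and $z_-$ otherwise. ∎

## Appendix D. Proof of Theorem 1.

Scale so that $d=1$. Uniform selling gives $D^0\le1$. Lemma 3 with $t=1$ and $p_1=0$ gives $D^0\ge1$.

(i) Let $\eta=\min\{1/7,(c/12)^{1/3},Tc/2\}$. Then
$$\eta\ge g(T,c,1)/7,\qquad c\ge6\eta^3+\eta/T.$$
Fix a policy and let $t_0=\lfloor T/2\rfloor$. As long as $t\le t_0$ and $|A_{t-1}|\le3\eta$, the adversary quotes
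$$p_t=\eta+\frac{A_{t-1}}{12\eta}.$$
These prices satisfy $|p_t|\le\frac17+\frac14<\frac12$, so Lemma 3 applies. Define
$$Z_t=Y_t+\frac{A_t^2}{24\eta}+cJ_t,\qquad\varphi(x)=-\eta x+\frac{x^2}{24\eta}\ \ge\ -6\eta^3.$$
Expanding the square gives
$$Z_t-Z_{t-1}=\varphi(k_t-1/T)+c\,1_{\{k_t>0\}}.$$
This is at least $\eta/T$ whether or not $k_t$ is zero. Hence $Z_t\ge\eta t/T$.

Whenever $t\le t_0$ and $|A_t|\le3\eta$, we have $K_t\le\frac12+\frac37<1$. Another transaction must follow, so $J_T-1\ge J_t$.

*Case 1: $|A_t|\le3\eta$ for all $t\le t_0$.* Then $|A_{t_0}|/2\ge A_{t_0}^2/(24\eta)$. By Lemma 3, some continuation has regret, including fixed costs, at least $1+Z_{t_0}\ge1+\eta/3$.

*Case 2: $|A_t|>3\eta$ for the first time at some $t\le t_0$.* Let $\hat A=\pm3\eta$ have the sign of $A_t$. The function $A\mapsto-p_tA+|A|/2$ does not decrease as $A$ moves away from zero. So Lemma 3 gives a continuation with regret at least
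$$\begin{aligned}1+Y_{t-1}-p_t(\hat A-A_{t-1})+\frac{3\eta}2+cJ_{t-1}&=1+Z_{t-1}+\varphi(\hat A-A_{t-1})+\frac{9\eta}8\\&\ge1-6\eta^3+\frac{9\eta}8\ \ge\ 1+\eta.\end{aligned}$$

In both cases the regret is at least $1+\eta/3$, which proves (i).

(ii) Put $z=1/(8\sqrt N)$ and $c=z^3$. Since $T\ge64N$, we have $g(T,c,1)=z$. By (4) and part (i),
$$D^{LO}(N)\ge1+\frac z{21}-Nz^3=1+\frac z{21}-\frac z{64}\ge1+\frac z{32}.$$

(iii) Let $a$ be the least positive integer with $\sum_{s=a}^{T-1}1/s\le1$, and let $\beta=T/a$. For $t\le a$ put $H_t=T/t$ and $p_t=0$. For $a<t\le T$ put
$$H_t=\beta\Big(1-\sum_{s=a}^{t-1}\frac1s\Big),\qquad p_t=H_t-\beta.$$
Then $0\le H_t\le T$ and $-T\le p_t\le0$. Induction on $t$ gives $tH_t=T+\sum_{s\le t}p_s$.

The path $\mathbf p$ has maximum $0$ and average $H_T-1\ge-1$, so it lies in $U^*$. For $t<T$, the path $(p_1,\dots,p_t,H_t,\dots,H_t)$ has maximum $H_t$ and average $H_t-1$, so it also lies in $U^*$.

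A policy that trades more than once on some path has CD at least $c\ge e$. Any other policy sells everything in a single period $t$ along $\mathbf p$. If $t<T$, the continuation at $H_t$ gives regret $H_t-p_t\ge\beta$. If $t=T$, the regret is $\beta-H_T$. Therefore $D^{FC}\ge\min\{e,\beta-H_T\}$.

As $T\to\infty$, we have $a\to\infty$. The sum $\sum_{s=a}^{T-1}1/s=\ln\beta+o(1)$ lies in $(1-\frac1{a-1},1]$. Hence $\beta\to e$ and $H_T\to0$. ∎

## Appendix E. Proof of Theorem 2.

(i) Fix $\mathbf p\in U$. The sum $\sum_{s\le t}v_s(\bar p_t-p_s)$ is at most the gross regret of the reference policy on $\mathbf p$, so $S_t>0$. Set $\bar p_0=p_1$ and define
$$G_t=\sum_{s\le t}k_s(\bar p_t-p_s),\qquad\Phi_t=G_t+S_t\,w_{j_t}(\lambda_t).$$
Then $\Phi_0=\alpha_Nd$. We prove by induction that $\Phi_t\le\Phi_{t-1}<\infty$.

Write $j=j_{t-1}$, $\lambda=\lambda_{t-1}$, $h=\bar p_t-\bar p_{t-1}\ge0$ and $y=\bar p_t-p_t\ge0$. Since $\Phi_{t-1}$ is finite, so is $w_j(\lambda)$. Updating the running maximum changes $G_{t-1}$ and $S_{t-1}$ into
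$$\tilde G=G_{t-1}+hj/N,\qquad\tilde S=S_{t-1}-h\lambda.$$
By Lemma 1(ii),
$$\tilde G+\tilde Sw_j(\lambda)=\Phi_{t-1}+h\big(j/N-\lambda w_j(\lambda)\big)\le\Phi_{t-1}.$$

The function $S(s)=\tilde S-y(s-\lambda)$ satisfies $S(\lambda_t)=S_t>0$, so Lemma 2 applies on $[\lambda,\lambda_t]$. Rule (6) minimizes $\psi_{j'}(\lambda_t)$ over $j'\ge j$. Hence
$$\Phi_t=\tilde G-\frac{jy}N+\psi_{j_t}(\lambda_t)\le\tilde G-\frac{jy}N+\psi_j(\lambda)=\tilde G+\tilde Sw_j(\lambda)\le\Phi_{t-1}.$$

Finally, $\lambda_T=1$ and $w_j(1)=\infty$ for $j<N$. Finiteness of $\Phi_T$ therefore forces $j_T=N$. All the goods are sold in at most $N$ transactions, and the gross regret is $G_T\le\Phi_T\le\alpha_Nd$.

A reference policy exists for every $d>D^0$. Letting $d\downarrow D^0$ and using Lemma 1(iii) completes part (i).

(ii) The first two inequalities are in (4). Taking $N=1$ and $N=T$ in (3) gives the bounds $eD^0$ and $D^0+(T-1)c$. These imply the remaining bound when $D^0=0$ or $c=0$.

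Otherwise put $z=(c/D^0)^{1/3}$. We claim that
$$D^{PO}\le D^0(1+3z+z^2).\tag{E.1}$$
For $z\ge1$ this follows from $e<5$. For $z<1$ take $N=\lceil z^{-2}\rceil-1\ge1$. Then $\alpha_N\le(1+z)^2$ and $(N-1)c\le z^{-2}c=zD^0$, which proves (E.1). Its right-hand side is at most $D^0(1+z)^3$, as required. Inequality (1) follows from $D^0\le D^{FC}$. ∎

## Appendix F. Proofs of Corollaries 1 and 2.

*Corollary 1(i).* The lower bound is Theorem 1(i). For the upper bound, Theorem 2 gives $D^{PO}-d\le\min\{(e-1)d,Tc\}$. If instead the minimum defining $g$ is $(d^2c)^{1/3}$, then $c\le d$, and (E.1) gives $D^{PO}-d\le4(d^2c)^{1/3}$.

*Corollary 1(ii).* Let $d=1$, $z=c^{1/3}\le1/4$ and $b=1+4z$. Form $U$ by adding two paths to $U^*$. Both equal $3T$ through period $T-1$, and they end at $3T+2b$ and $3T-2b$. The first price distinguishes this pair from $U^*$. Hence each of $D^0$, $D^{FC}$ and $D^{LO}(N)$ is the maximum of its values on the two parts.

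On the pair, the two gross regrets are $2bK_{T-1}$ and $2b(1-K_{T-1})$. Their minimax value is $b$, attained with two transactions. On $U^*$ we have $D^{FC}\le b$ by (E.1). So for $U$, $D^0=b\in[1,2]$ and $D^{FC}\le b+c$.

If $N\le(1280z)^{-2}$, then $N\le T/64$, and Theorem 1(ii) gives $D^{LO}(N)\ge1+5z=b+z$. For larger $N$,
$$D^{LO}(N)+(N-1)c\ge b+z/1280^2-c.$$
Thus $D^{PO}-D^{FC}\ge z/1280^2-2z^3$. The claim follows for a sufficiently small $\kappa$.

*Corollary 2.* Let $Q=P(1+\delta)^{T-2}$. Consider the two paths that rise at the maximal rate to $p_{T-1}=Q$ and end at $(1\pm\delta)Q$. Their gross regrets are at least $\delta QK_{T-1}$ and $\delta Q(1-K_{T-1})$, so $D^0\ge\delta Q/2$. Theorem 2 gives $D^{PO}/D^{FC}\le(1+(c/D^0)^{1/3})^3$, and the result follows. ∎

## Appendix G. Proof of Lemma 4.

It suffices to show that if a policy has CD less than some $D\le q_1$, then
$$D\ge q_1\sum_{t=1}^{n-1}(1-r+\gamma_t).\tag{G.1}$$

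**Step 1: the adversary.** Let $x_0=D$ and $x_t=x_{t-1}+p_tk_t-c\,1_{\{k_t>0\}}$. The adversary quotes $p_t=\max\{q_t,x_{t-1}\}$ through period $\tau$. Here $\tau$ is the first $t\le n-1$ with $x_{t-1}+p_tk_t\ge1$, and $\tau=n$ if there is none. We have $x_t<1$ for $t<\tau$, so these prices lie in $[0,1]$.

Let $1\le t<\tau$. The goods cannot run out in period $t$, since a continuation at price $1$ would then give regret $D+1-(x_t+c)>D$. As goods remain, a continuation at price $0$ gives regret at least $D+p_t-x_t$. Hence $x_t>p_t\ge x_{t-1}$, so there is a transaction in period $t$, and
$$k_t=(x_t-x_{t-1}+c)/p_t.$$

The stock remaining at the start of period $\tau$ is at least $(1-x_{\tau-1})/p_\tau$. For $\tau<n$ this follows from the definition of $\tau$. For $\tau=n$, a smaller stock would give regret above $D$ when the price stays at $p_n=1$.

Redefine $x_\tau=1$. Adding the volumes gives
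$$1\ge\sum_{t=1}^\tau\Big[\Big(1-\frac{x_{t-1}}{p_t}\Big)+\Big(\frac{x_t}{p_t}-1\Big)\Big]+\sum_{t<\tau}\frac c{p_t}.\tag{G.2}$$

Call period $t$ *regular* if $p_t=q_t$. Period $1$ is regular, and so is period $n$ if $\tau=n$. In an irregular period $p_t=x_{t-1}$, so the term $1-x_{t-1}/p_t$ vanishes.

Split $\{1,\dots,\tau\}$ into blocks, each consisting of a regular period and the irregular periods that follow it. Set aside the term $1-D/q_1$ of period $1$. For each later regular period $t$, assign the term $1-x_{t-1}/p_t$ to the preceding block. Assign every other term of (G.2) to the block of its own period.

**Step 2: a block $\{i,\dots,l\}$ other than the last.** Put $\mu=l-i$ and $\theta=p_l/q_l$. Since $q_l\le p_l<x_l\le q_{l+1}$, we have $1\le\theta\le1/r$ and
$$\Big(\frac{x_l}{p_l}-1\Big)+\Big(1-\frac{x_l}{q_{l+1}}\Big)\ge1-\frac{p_l}{q_{l+1}}=1-r\theta.$$
If $\mu=0$, the right-hand side is $1-r$.

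If $\mu\ge1$, the ratios $x_t/p_t$ for $i\le t<l$ have product $p_l/q_i=\theta r^{-\mu}$. By the AM-GM inequality, the terms of the block other than the costs $c/p_t$ total at least
$$\mu\big(\theta^{1/\mu}/r-1\big)+1-r\theta.$$
The derivative of this expression in $\theta$ is at least $1/(r\theta)-r>0$. At $\theta=1$ the expression equals $(\mu+1)(1-r)+\mu\Delta$, because $1/r-1=1-r+\Delta$.

The cost terms total at least $c/q_i+\mu c$. Also $\gamma_i\le c/q_i$, and $\gamma_t\le\Delta+c$ for $t\ge2$. The block therefore contributes at least $\sum_{t=i}^l(1-r+\gamma_t)$.

**Step 3: the last block $\{i,\dots,\tau\}$.** We show that it contributes at least $\sum_{t=i}^{n-1}(1-r+\gamma_t)$. If $i=n$, both quantities are zero. Otherwise $\tau\le n-1$. Put $\mu=\tau-i+1$, $\nu=n-i$ and $\sigma=\nu-\mu\ge0$.

For $z\ge1$ and $\epsilon\ge0$, Taylor's formula gives
$$(1+\epsilon)^z\ge1+z\epsilon+\frac{z(z-1)}2\cdot\frac{\epsilon^2}{1+\epsilon}.$$
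The $\mu$ ratios $x_t/p_t$ in the block have product $r^{-\nu}$. Apply AM-GM, and then this inequality with $\epsilon=1/r-1$ and $z=\nu/\mu$. The terms other than the costs total at least
$$\mu(r^{-\nu/\mu}-1)\ge\nu(1-r)+\nu\Delta+\frac{\nu\sigma}{2\mu}\Delta.$$

Suppose $\mu=1$. Then $i\ge2$, since $\tau=1$ would require $1\le D+q_1\le2q_1<1$. Therefore
$$\sum_{t=i}^{n-1}\gamma_t\le(2\nu-1)\Delta\le\nu\Delta+\frac{\nu(\nu-1)}2\Delta,$$
as required.

Suppose $\mu\ge2$. The cost terms total at least $c/q_i+(\mu-2)c'$, while
$$\sum_{t=i}^{n-1}\gamma_t\le c/q_i+(\nu-2)(\Delta+c')+\Delta.$$
So the contribution exceeds the required amount by at least
$$\Delta+\frac{\nu\sigma}{2\mu}\Delta-\sigma c'\ \ge\ \Delta\Big(1-\frac\sigma2+\frac{\sigma^2}{2\mu}\Big).$$
This is nonnegative for $\sigma\le2$. For $\sigma\ge3$, the bound $\nu\le11$ gives $\mu\le8$, so the last factor is at least $(1-\sigma/4)^2\ge0$.

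Summing over the blocks, (G.2) gives
$$1\ge1-\frac D{q_1}+\sum_{t=1}^{n-1}(1-r+\gamma_t),$$
which is (G.1). ∎

## Appendix H. Proof of Theorem 3.

For $T=2$, Theorem 2 of Wang et al. (2023) gives $D^{FC}=\min\{1/4+c,1/2\}$. This equals $D^{PO}$ by (3) and (7).

Let $T\ge3$. Define
$$\ell_n(c)=(1-1/n)^n+(n-1)c\quad(3\le n\le11),\qquad\ell_{12}(c)=f_8+7c.$$
Table 1 lists parameters $r_n$, $b_n$ and $N_n\le n-1$, with $r_n^{\,n-1}<1/2$ in every row. Write $L_n=L_{n,r_n}$ and
$$E_n=f_{N_n}+(N_n-1)b_{n-1},$$
with the conventions $b_2=\infty$ and $E_3=f_1=1/2$.

**Table 1:** Parameters for Lemma 4. The values of $r_n$ and $b_n$ are exact. The last five columns are rounded to five decimals.

| $n$ | $r_n$ | $b_n$ | $N_n$ | $\ell_n(0)$ | $L_n(0)$ | $\ell_n(b_n)$ | $L_n(b_n)$ | $E_n$ |
|---|---|---|---|---|---|---|---|---|
| 3 | .672 | .1020 | 1 | .29630 | .29624 | .50030 | .45158 | .50000 |
| 4 | .767 | .0612 | 1 | .31641 | .31540 | .50001 | .45122 | .50000 |
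| 5 | .820 | .0431 | 1 | .32768 | .32553 | .50008 | .45081 | .50000 |
| 6 | .849 | .0306 | 2 | .33490 | .33303 | .48790 | .43995 | .48754 |
| 7 | .869 | .0226 | 2 | .33992 | .33849 | .47552 | .43064 | .47504 |
| 8 | .884 | .0177 | 2 | .34361 | .34255 | .46751 | .42186 | .46704 |
| 9 | .896 | .0139 | 3 | .34644 | .34561 | .45764 | .41540 | .45728 |
| 10 | .905 | .0113 | 3 | .34868 | .34818 | .45038 | .40723 | .44968 |
| 11 | .913 | .0094 | 4 | .35049 | .35013 | .44449 | .40245 | .44350 |
| 12 | .920 | .0069 | 4 | .38974 | .35168 | .43804 | .39964 | .43780 |

Every row satisfies
$$L_n(0)\ge0.9\,\ell_n(0),\qquad L_n(b_n)\ge0.9\,\ell_n(b_n),\qquad\ell_n(b_n)\ge E_n.\tag{H.1}$$
Each $L_n$ is concave and nondecreasing, since it is built from nondecreasing affine functions of $c$ by sums and minima. Put $n_0=\min\{T,12\}$.

Suppose first that $c\le b_{n_0}$. By (3) and (7), $D^{PO}\le\ell_{n_0}(c)$, using $N=T$ if $T\le11$ and $N=8$ otherwise. Lemma 4, concavity and (H.1) give
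$$D^{FC}\ge L_{n_0}(c)\ge0.9\,\ell_{n_0}(c)\ge0.9\,D^{PO}.$$

Otherwise $b_n<c\le b_{n-1}$ for some $3\le n\le n_0$. Since $N_n\le T-1$, (3) and (7) give $D^{PO}\le E_n$. Lemma 4, monotonicity and (H.1) give
$$D^{FC}\ge L_n(b_n)\ge0.9\,E_n\ge0.9\,D^{PO}.$$

The inequality $D^{FC}\le D^{PO}$ is part of (4). ∎
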